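# RISK MINIMIZATION FOR TIME SERIES BINARY CHOICE: THE I.I.D. RATE WITH MANY LAGS

Claude

*Autonomous unpublished manuscript*

We study prediction of a binary time series by linear rules that select at most $v$ variables from $K$ covariates and $J$ lagged responses. Under exponential strong mixing, Jiang and Tanner (2010) bounded the excess classification error of empirical risk minimization by $O(N^{-1/2}(J+1)v\ln N)$. We prove that, under their assumptions, the same estimator has excess error $\sqrt{v/N}$ up to a power of $\ln N$. This rate does not involve the number of lags, and no estimator can beat $\sqrt{v/N}$ even with independent data. No probability model for the response is assumed. The rate also holds for a penalized estimator that does not know $v$, and for the Gibbs posterior. The proof shows that the sparse rules whose losses fluctuate slowly in time form a class of small metric entropy.

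## 1. INTRODUCTION

Let $(y_t,x_t)$ be a stationary series with $y_t\in\{0,1\}$ and $x_t\in\Re^K$. We predict $y_t$ by

$$I[b'z_t>0],\qquad z_t'=(1,x_t',y_{t-1},\dots,y_{t-J}),\tag{1}$$

where at most $v$ components of $b$ are nonzero. Choosing $b$ to minimize the number of errors in a sample of size $N$ is the maximum score method of Manski (1975), with variable selection.

Jiang and Tanner (2010, Thm. 1) proved that the excess risk of this method is $O(N^{-1/2}(J+1)v\ln N)$. For i.i.d. data without lags, Chen and Lee (2018a) obtained $\sqrt{v\ln(K\vee N)/N}$. Part of the gap closes easily. Applying the inequality of Merlevède, Peligrad, and Rio (2009) to blocks of length $J+1$ gives $\sqrt{(J+1)v\ln N/N}$, as if only $N/(J+1)$ observations were available.

Sharper concentration for individual rules cannot close the rest. Consider a rule that compares the latest $v/2$ responses with the $v/2$ before them. Its predictions stay correlated for about $v$ periods, so its empirical risk can have variance of order $v/N$. A union bound that charges every rule this variance gives at best $v/\sqrt N$.

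This paper shows that the i.i.d. rate nevertheless holds, up to logarithms. The reason is a trade-off between persistence and complexity: up to an error with long-run variance about $v/k$, the part of a loss that is driven by the lags can be described with about $k$ parameters. Since the loss is discontinuous, the trade-off has to be proved at every scale of the index $b'z_t$.

## 2. FORMULATION AND RISK PERFORMANCE

The data are $D=(y_t,x_t)_{t=1}^N$. With $n=N-J$, the risk and the empirical risk are

$$R(b)=E\big|y_t-I[b'z_t>0]\big|,\qquad R_N(b)=n^{-1}\sum_{t=J+1}^N\big|y_t-I[b'z_t>0]\big|.$$

Let $H(v)$ be the scope of rules with at most $v$ selected variables, defined in Section 3. For each method considered, we show that $R(b)-\inf_{H(v)}R=O(\delta_N(v))$ almost surely, where

$$\delta_N(v)=(\ln N)^{c_*}\left(\sqrt{\frac vN}+\frac{Jv}{N}\right)\tag{2}$$

and $c_*\ge1$ is a constant. The first term dominates when $J^2v\le N$. This includes the whole range treated by Jiang and Tanner (2010), who require

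$$(J+1)v=o(N^{1/2}/\ln N).\tag{3}$$

Consistency now needs only that $Jv$ be smaller than $N$ by a power of $\ln N$. The following table compares the rates with logarithms omitted.

| | Rate | $J=v=N^{1/5}$ |
|---|---|---|
| Jiang and Tanner (2010) | $Jv/\sqrt N$ | $N^{-1/10}$ |
| Blocking (Proposition 1) | $\sqrt{Jv/N}$ | $N^{-3/10}$ |
| Theorem 1, for $J^2v\le N$ | $\sqrt{v/N}$ | $N^{-2/5}$ |
| Lower bound (Proposition 2) | $\sqrt{v/N}$ | $N^{-2/5}$ |

## 3. NOTATION AND ASSUMPTIONS

For a vector $u$, let $|u|_0$ be the number of nonzero components and $|u|_p$ the $\ell_p$ norm. The cardinality of a set $B$ is $|B|$. The letter $c$ denotes positive constants that may change from line to line.

Write $x_t'=(x_{1t},x_{2t}')$ with $x_{1t}$ scalar, and fix $C_0\ge1$. We use the parameter space of Jiang and Tanner (2010): $\bar\Omega$ is the set of $b$ with $|b|_\infty\le C_0$ whose coefficient on $x_{1t}$ is $\pm1$, and

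$$H(v)=\{b\in\bar\Omega:|b|_0\le v\}.$$

**Assumption 1.** The process $(y_t,x_t)$ is strictly stationary, with strong mixing coefficients $\alpha(k)\le C_1e^{-k/C_1}$.

**Assumption 2.** Given $x_{2t}$ and $(y_s,x_s)_{s<t}$, the variable $x_{1t}$ has a Lebesgue density bounded by $C_2$.

**Assumption 3.** $|x_{2t}|_\infty\le1$.

**Assumption 4.** $1\le J\le N/2$ and $1\le K\le N^{C_3}$.

These follow from Assumptions 1 and 3–6 of Jiang and Tanner (2010). We do not need their Assumption 2, positivity of the density, or restriction (3).

The constants above and the law of the response series $(y_t)$ are fixed as $N$ grows, while $J$, $v$, and the list of covariates may change. The proofs also allow the law of $(y_t)$ to change with $N$, provided that its spectral density stays bounded away from zero. When the spectral density is bounded away from zero, $c_*$ is an absolute constant. Otherwise it depends on the number of zeros, counted with multiplicity.

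## 4. FREQUENTIST EMPIRICAL RISK MINIMIZATION

**THEOREM 1** (Performance of constrained minimization). *Suppose Assumptions 1–4 hold, and let $\hat b$ be any minimizer of $R_N$ over $H(v)$. There is a constant $c_*$ in (2) such that, for every $\zeta>0$, all large enough $N$, and all $v\ge1$,*

$$P\Big[R(\hat b)-\inf_{b\in H(v)}R(b)>2\delta_N(v)\Big]\le N^{-\zeta}.$$

*In particular, if $J^2v\le N$, and hence under (3), then almost surely*

$$R(\hat b)-\inf_{b\in H(v)}R(b)=O\big((\ln N)^{c_*}\sqrt{v/N}\big).$$

Our value of $c_*$ is large, so the theorem is aimed at polynomially growing $J$. For small $J$, the routine bound mentioned in the introduction is better. We record it because it also keeps the confidence level of the original theorem.

**PROPOSITION 1.** *Suppose Assumptions 1–4 and (3) hold. For every $\zeta>0$ there is $c_\zeta$ such that, for all large $N$, the excess risk of $\hat b$ exceeds $c_\zeta\sqrt{(J+1)v\ln N/N}$ with probability at most $N^{-\zeta v}$.*

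Lower bounds for sparse classification are well known (see Abramovich and Grinshtein, 2019). The next statement checks that the standard argument works within the present normalization.

**PROPOSITION 2.** *Let $2\le v\le\min(K,N)$. There is a finite family of i.i.d. laws, with $y_t$ a fair coin, $x_{1t}$ standard normal and independent of $x_{2t}$, and $|x_{2t}|_\infty\le1$, such that every estimator with values in $\bar\Omega$ has expected excess risk at least $c\sqrt{v/N}$ relative to $H(v)$ under one of them.*

Thus only the logarithmic factor in Theorem 1 can be improved when $J^2v\le N$. The same rate is attainable without knowing $v$.

**THEOREM 2** (Performance of penalized minimization). *Suppose Assumptions 1–4 hold, and let $\tilde b$ minimize $R_N(b)+\delta_N(|b|_0)$ over $\bar\Omega$. For every $\zeta>0$ and all large $N$, with probability at least $1-N^{-\zeta}$,*

$$R(\tilde b)\le\inf_{b\in\bar\Omega}\{R(b)+2\delta_N(|b|_0)\}.$$

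## 5. EMPIRICAL RISK MINIMIZATION WITH GIBBS POSTERIOR

Given a prior $P_b$ and a constant $\psi>0$, draw $b$ from the distribution proportional to $e^{-n\psi R_N(b)}P_b(db)$.

### 5.1. Prior Specification

We use a prior mass condition of the form of Assumption 8 in Jiang and Tanner (2010), with the new rate in place of the old one.

**Assumption 5.** The prior is supported on $H(v)$, and $P_b[|b-b_0|_1<\delta_N(v)]\ge e^{-C_4N\delta_N(v)}$ for all $b_0\in H(v)$ and all large $N$.

For example, choose the model size, the model, and the selected coefficients uniformly, in that order. Each ball in Assumption 5 then has mass at least $N^{-cv}$, which suffices because $v\ln N\le N\delta_N(v)$.

### 5.2. Risk Performance of Gibbs Posterior

**THEOREM 3** (Performance of Gibbs posterior). *Suppose Assumptions 1–5 hold. There is a constant $c$ such that, for every $\zeta>0$ and all large $N$, under the joint law of $(b,D)$,*

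$$P\Big[R(b)-\inf_{H(v)}R>c\,\delta_N(v)\Big]\le N^{-\zeta}.$$

## 6. DISCUSSION

We have shown that overlapping lag windows cost at most logarithmic factors in sparse binary prediction when $J^2v\le N$.

Among related papers, Chen and Lee (2018a, 2018b) treat constrained and penalized maximum score for independent data. Jiang (2009) gives uniform deviation bounds under more general dependence. Dedecker, Kroll, Merlevède, and Wendler (2026) develop empirical process theory under geometric strong mixing. The constants in their inequalities depend on the mixing rate, which for $z_t$ deteriorates as $J$ grows. Guarantees that tolerate many lags are known for parameter estimation in linear autoregressions (Yüksel, Even, and Flammarion, 2025) and Bernoulli autoregressions (Pandit et al., 2019), where the data follow a parametric model. For convolutions of independent variables, Krahmer, Mendelson, and Rauhut (2014) control quadratic forms uniformly over sparse filters, and Dirksen and Mendelson (2018) study recovery from signs. We know of no earlier bound like (2) for the classification error under strong mixing.

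Several ingredients of the proof are borrowed. Lemma A.2 is a coboundary argument in the manner of Leonov (1961). Lemma A.3 uses the expansion of Tikhomirov (1980). Lemma A.4 follows the Fourier approach to Littlewood–Offord bounds of Esseen (1968) and Halász (1977); Rao (2019) treats Markov chains. Lemma A.5 uses the martingale decomposition of Gordin (1969). Maurey's sampling argument is used as in Krahmer et al. (2014), and Gopalan, Kane, and Meka (2018) also study linear threshold rules through products of exponentials. The main new steps are Lemmas A.6–A.8.

Three directions remain.

1. We do not know whether the term $Jv/N$ in (2) is necessary when $J^2v>N$.
2. We have not tried to minimize $c_*$, and the sharp logarithmic factor is open.
3. The proof uses the weight $1-2y_t$ only as a bounded function of $(y_t,x_t)$. This points to the utility-based risks of Elliott and Lieli (2013).

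## APPENDIX

All three theorems follow from one uniform bound.

**LEMMA A.1** (Uniform bound with scope $H(v)$). *Under Assumptions 1–4 there is $c_*$ such that, for every $\zeta>0$, all large $N$, and all $v\ge1$,*

$$P\Big[\sup_{b\in H(v)}|R_N(b)-R(b)|>\delta_N(v)\Big]\le N^{-\zeta}.$$

We use Theorems 1 and 2 of Merlevède et al. (2009). Let $B_1,B_2,\dots$ be real and centered, with $|B_i|\le M$ and mixing coefficients at most $e^{-ck}$. Put $\sigma^2=\sup_i\{\mathrm{Var}B_i+2\sum_{j>i}|\mathrm{Cov}(B_i,B_j)|\}$. Then, with $c'$ depending only on $c$,

$$P\Big[\Big|\sum_{i\le m}B_i\Big|\ge x\Big]\le2\exp\Big(\frac{-c'x^2}{mM^2+Mx\ln m\ln\ln m}\Big),\quad m\ge4,\tag{A.1}$$

$$P\Big[\Big|\sum_{i\le m}B_i\Big|\ge x\Big]\le2\exp\Big(\frac{-c'x^2}{m\sigma^2+M^2+Mx\ln^2m}\Big),\quad m\ge2.\tag{A.2}$$

**Proof of Theorem 1.** The excess risk is at most $2\sup_{H(v)}|R_N-R|$. Apply Lemma A.1, and then the Borel–Cantelli lemma with $\zeta=2$. ■

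**Proof of Theorem 2.** Take a union bound in Lemma A.1 over $v\le N$; for $v>N$ the bound is trivial. On the resulting event, every $b$ satisfies $R(\tilde b)\le R_N(\tilde b)+\delta_N(|\tilde b|_0)\le R_N(b)+\delta_N(|b|_0)\le R(b)+2\delta_N(|b|_0)$. ■

**Proof of Theorem 3.** We may assume $\delta=\delta_N(v)<1$. Choose $b_0$ with $R(b_0)\le\inf_{H(v)}R+\delta$. If $|b-b_0|_1<\delta$, the two coefficients on $x_{1t}$ agree, and $|R(b)-R(b_0)|\le2C_2\delta$. When $\sup|R_N-R|\le\delta$, the posterior mass of $\{R>\inf R+c\delta\}$ is therefore at most $\exp\{-n\psi(c-3-2C_2)\delta+C_4N\delta\}$. For large $c$ this is at most $e^{-\sqrt N}$. ■

**Proof of Proposition 1.** Round the free coefficients of $b$ to a grid of mesh $N^{-2}$, obtaining one of $N^{cv}$ vectors $\bar b$. The loss of $b$ lies between $I[(1-2y_t)\bar b'z_t>1/N]$ and $I[(1-2y_t)\bar b'z_t\ge-1/N]$, whose means differ by at most $2C_2/N$. Sums of these indicators over blocks of length $J+1$ have mixing coefficients at most $\min\{1/4,\alpha(k-1)\}\le e^{-ck}$. Put $\epsilon=c_\zeta\sqrt{(J+1)v\ln N/N}$. By (3), $\epsilon\ln N\ln\ln N\to0$. Hence (A.1) bounds the probability that an average deviates by $\epsilon/4$ by $2\exp(-cc_\zeta^2v\ln N)$. Take a union bound with $c_\zeta$ large. ■

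**Proof of Proposition 2.** Let $d=v-1$, $h=\sqrt{d/N}/8$, and $\omega\in\{\pm1\}^d$. Let $x_{2t}$ be uniform on the signed unit vectors $\pm e_1,\dots,\pm e_d$, with $P[y_t=1|x_{2t}=\pm e_j]=1/2\pm h\omega_j$. Let $x_{1t}$ be independent of both. Write $b_j$ for the coefficients on $x_{2t}$ and $Z$ for the rest of $b'z_t$. Then

$$R(b)=\tfrac12-\frac hd\sum_{j\le d}\omega_jp_j,\qquad p_j=P[Z+b_j>0]-P[Z-b_j>0].$$

We have $|p_j|\le p^*=P[|x_{1t}|\le C_0]$, and $\omega_jp_j=p^*$ when $Z=x_{1t}$ and $b_j=C_0\omega_j$. So each $j$ with $\omega_jb_j\le0$ adds at least $hp^*/d$ to the excess risk. Changing one $\omega_j$ changes the law of $D$ by Kullback–Leibler divergence at most $18Nh^2/d<1/2$, hence by total variation at most $1/2$. For uniform $\omega$, each sign is therefore missed with probability at least $1/4$ (Assouad's argument). The average excess risk is at least $hp^*/4$. ■

The rest of the appendix proves Lemma A.1. Lemmas A.2–A.5 supply estimates for mixing sequences. Lemmas A.6–A.8 bound the entropy of a class $\mathcal G$ of band-limited functions of the lags. The final step reduces the classification loss to $\mathcal G$.

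**LEMMA A.2** (Removing spectral zeros). *If $y_t$ is not constant, then $y_t-Ey_t=\sum_{l=0}^{l_0}Q_l\tilde w_{t-l}$ for real numbers $Q_l$ and a real, centered, stationary process $\tilde w$ with spectral density bounded away from zero. The variable $\tilde w_t$ is measurable with respect to both $\sigma(y_s,s\le t)$ and $\sigma(y_s,s\ge t)$, and $P[|\tilde w_t|>x]\le c\exp(-x^{1/c})$.*

**Proof.** The spectral density of $y$ is analytic, so it has finitely many zeros, all of even order. We remove them one at a time. Suppose a centered complex process $\xi$ has the stated measurability and tail properties, and an analytic spectral density vanishing at $\omega$. The spectral representation gives a stationary solution of $\xi_t'-e^{\mathrm i\omega}\xi'_{t-1}=\xi_t$. Its spectral density is analytic, with the order of that zero reduced by two, and

$$\xi'_t=e^{\mathrm im\omega}\xi'_{t-m}+\sum_{0\le j<m}e^{\mathrm ij\omega}\xi_{t-j}.$$

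Since $\xi'_{t-m}\to0$ weakly in $L_2$, the variable $\xi_t'$ lies in the closed span of $(\xi_s)_{s\le t}$. Iterating forward, it also lies in that of $(\xi_s)_{s>t}$. If $P[|\xi'_t|\le x_0]\ge1/2$, the display and mixing give

$$\tfrac12P[|\xi_t'|>x_0+m^2]\le mP[|\xi_t|>m]+\alpha(m).$$

So $\xi'$ inherits both properties. The zeros for $y$ are symmetric about the origin, so the final filter and process are real. ■

If $y_t$ is constant, take $Q=0$ and adjoin independent random signs $\tilde w_t$. In either case, adjoining $\tilde w_t$ to the observation at time $t$ does not change the mixing coefficients.

**Conventions.** A quantity is *negligible* if it is $O(N^{-\zeta})$ for every $\zeta$, uniformly in all choices made. Let $L$ be a fixed power of $\ln N$, rounded up, such that $L\ge\ln^3N$ and $P[|\tilde w_t|>L^{1/3}]$ is negligible. Put $W=L^2$ and $J'=J+l_0$. We write $x\lesssim y$ if $x\le L^cy$ for large $N$, with an absolute exponent $c$. We may assume $v\le N$.

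Vectors are now indexed by *sites* $j\in\mathbb Z$, and their entries and supports are bounded by a fixed power of $N$. We write

$$(S^hd)_j=d_{j-h},\qquad[d]_j=\sum_{|k-j|\le W}|d_k|,\qquad\hat d(\omega)=\sum_jd_je^{\mathrm ij\omega},\qquad|d|_F=\sup_\omega|\hat d(\omega)|.$$

Note that $\sum_j[d]_j^2\le9W^2|d|_2^2$. For $B\subset\mathbb Z$, let $B^+$ be the set of sites within distance $L^7$ of $B$. Let $\mathcal F_t$ be the $\sigma$-field of all observations up to time $t$. By mixing, the expectation of a product of variables of modulus at most one, depending on successive intervals at least $L$ apart, factorizes up to a negligible error.

Define $w_t$ by centering $\tilde w_tI[|\tilde w_t|\le L^{1/3}]$ and dividing by $2L^{1/3}$, so that $|w_t|\le1$. The discarded part has negligible $L_4$ norm. By Davydov's covariance inequality, it has a negligible effect on the spectral density. Put

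$$\langle d,w\rangle=\sum_jd_jw_j,\qquad\Gamma(d,e)=\sum_{|j-k|\le W}d_je_kE[w_jw_k].$$

For real vectors, $\Gamma(d,d)\ge|d|_2^2/L$ and $|\Gamma(d,e)|\le c|d|_2|e|_2$. For each fixed $d$,

$$|\langle d,w\rangle|\le L|d|_2\quad\text{outside an event of negligible probability.}\tag{A.3}$$

To see this, let $|d|_2=1$, let $p$ be $\ln N$ rounded up, and split the sites into residue classes modulo $L$. The $2p$th moment of each class sum differs from its value under independence by at most $N^{cp}\alpha(L)$. Khinchine's inequality then gives $\|\langle d,w\rangle\|_{2p}\le c\sqrt{pL}$, and Markov's inequality gives (A.3).

For a random variable $F$, let $F_t$ be its shift by $t$ periods, and define

$$\mathbb GF=n^{-1}\sum_{t=J+1}^N(F_t-EF),\qquad\|F\|_*^2=\max_{m\le N}m^{-1}\mathrm{Var}\Big(\sum_{t=1}^mF_t\Big).$$

Then $\|\cdot\|_*$ is a seminorm. If $|F|\le c$, $F$ depends only on times in $[-J',0]$, and $x\ge1$, then with probability at least $1-4e^{-x}$,

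$$|\mathbb GF|\lesssim\|F\|_*\sqrt{x/N}+Jx/N.\tag{A.4}$$

This follows from (A.2), applied to the real and imaginary parts of sums over blocks of length $J'+L$. These sums have $M\lesssim J$ and $\sigma^2\le3(J'+L)\|F\|_*^2$ plus a negligible term. With fewer than two blocks, (A.4) is trivial.

For complex $d$ with $[d]_j\le1/2$, put

$$T_j(d)=\exp\Big(\mathrm i\sum_{|k-j|\le W}d_kw_k\Big),\qquad m_j(d)=\frac{E[w_jT_j(d)]}{E[T_j(d)]}.$$

The function $m_j$ is analytic, vanishes at $0$, and has bounded first and second partial derivatives. With $1_j$ the unit vector at $j$, it follows that

$$m_j(d+e)-m_j(d)=\mathrm i\Gamma(1_j,e)+O\big(([d]_j+[e]_j)[e]_j\big).\tag{A.5}$$

**LEMMA A.3** (Characteristic functions). *Let $d$ be real.*

*(a) Suppose $|d_k|\le L^{-6}$ for $|k-j|\le W$, and let $T=T_j(d)$. Let $Y=Y_-Y_+$, where $|Y_\pm|\le1$, $Y_-$ depends on times before $j-W$, and $Y_+$ on times after $j+W$. For $U=w_j$,*

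$$E[UTY]-\frac{E[UT]}{E[T]}E[TY]\quad\text{is negligible.}$$

*If $Y_+=1$ and $d_k=0$ for $k\ge j$, the same holds for every $U$ with $|U|\le1$ that depends on times $\ge j$.*

*(b) Suppose $|d_k|\le L^{-6}$ off a set $B$, and the $\ell_2$ norm of $d$ off $B^+$ is at least $L/2$. Let $Y$ be a product of variables of modulus at most one, each depending on one site of $B$ or on a half-line contained in $B$. Then $E[Ye^{\mathrm i\langle d,w\rangle}]$ is negligible.*

**Proof.** (a) Write $T=T^{(1)}\cdots T^{(L)}$, where $T^{(p)}$ collects the shell $(p-1)L<|k-j|\le pL$, and $T^{(1)}$ also includes site $j$. Then $|T^{(p)}-1|\le\iota=3L^{-5}$. Put $Y^p=(Y-E[TY]/E[T])\prod_{l>p}T^{(l)}$, so that $|Y^p|\le3$ and $EY^0=0$. We must show that $E[UY^0]$ is negligible. Iterating $Y^{l-1}=Y^l+(T^{(l)}-1)Y^l$ gives

$$Y^p=\sum_{p'=p+1}^LY^{p'}\prod_{p<l<p'}(T^{(l)}-1)+O(\iota^{L-p}).$$

In each summand, shell $p'$ separates $Y^{p'}$ from the product and from $U$, so the expectations factorize. Up to negligible errors,

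$$|EY^{p+1}|\le|EY^p|+\sum_{l\ge1}\iota^l|EY^{p+1+l}|+3\iota^{L-p}.$$

Thus $\Lambda=\max_p2^{-p}|EY^p|$ satisfies $\Lambda\le\frac34\Lambda+3\cdot2^{-L}$ up to a negligible error, and so is negligible. Multiplying the expansion of $Y^0$ by $U$ gives $|E[UY^0]|\le c\Lambda$, again up to a negligible error.

(b) Let $O_p$ be the set of sites farther than $pW$ from $B$, and let $V_p=|d1_{O_p}|_2^2$. For $1\le p\le L^5$ we have $L^2/4\le V_p\le N^c$. Hence $V_p\le(1+L^{-3})V_{p+1}$ for some $1\le p<L^5$. Put $e=d1_{O_{p+1}}$, $d^\tau=d-(1-\tau)e$, and $f(\tau)=E[Ye^{\mathrm i\langle d^\tau,w\rangle}]$. By (a), $f'(\tau)-\gamma(\tau)f(\tau)$ is negligible, where

$$\gamma(\tau)=\mathrm i\sum_je_jm_j(d^\tau)=-\Gamma(e,d^\tau)+O(L^{-6}W^2V_p)=-\tau\Gamma(e,e)+O(L^{-3/2}|e|_2^2).$$

So $\mathrm{Re}\int_\tau^1\gamma\le-(1-\tau)|e|_2^2/(4L)\le-(1-\tau)L/16$. Solving the differential equation shows that $f(1)$ is negligible. ■

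Call a site $j$ *large* for a vector $\beta$ if $|\beta_j|>L^{-7}$. Write $X=\langle\beta,w\rangle$, so that $X_h=\langle S^h\beta,w\rangle$.

**LEMMA A.4** (Small ball probabilities). *Suppose $\beta$ has at least $k\ge L^{40}(1+|\beta|_\infty^2)$ large sites.*

*(a) For all but $10k$ shifts $h$, $\ \sup_{\theta,\theta'}P[|X_0-\theta|\le1,|X_h-\theta'|\le1]\lesssim1/k$.*

*(b) If $\beta$ is supported in $(-m,0)$ and $V$ depends only on time $0$, then $\sup_\theta P[|V+X-\theta|\le1\,|\,\mathcal F_{-m}]$ has $L_2$ norm $\lesssim k^{-1/2}$.*

**Proof.** Let $\beta_{(l)}$ be the $l$th largest modulus, and $I_l$ the set of the $l$ sites of largest modulus. Put $k_1=\lfloor k/L^8\rfloor$, $k_2=\lfloor k_1/L^8\rfloor$, and $\lambda_l=L^{-7}/\beta_{(l)}$, which is less than one for $l\le k$. We use Esseen's inequality: for a random vector in dimension $p\le2$ and $0<\lambda\le1$, the probability of a cube of side 2 is at most $c\lambda^{-p}$ times the integral over $[-\lambda,\lambda]^p$ of the modulus of the characteristic function.

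(a) We first prove a geometric fact.

(★) *Let $l\le k$. For all but $2l$ shifts $h$, the restrictions $x,x'$ of $\beta,S^h\beta$ to the complement of any set of at most $l/4$ sites span a parallelogram of area at least $l\beta_{(l)}^2/8$.*

Let $f_j=\min(\beta_j^2,\beta_{(l)}^2)$. Each level set $\{f>t\}$ with $0<t<\beta_{(l)}^2$ has at least $l$ points. Its $i$th point from the right stays in the set under at most $i-1$ positive shifts. Therefore the average of $\sum_j(f_j-f_{j+h})_+$ over any $l$ positive shifts is at least $l\beta_{(l)}^2/2$. The positive and negative parts of $f-S^hf$ have equal sums, so both sums are at least $l\beta_{(l)}^2/2$ for all but $2l$ shifts. Suppose $|x|_2\ge|x'|_2$; the other case is symmetric. Let $\rho x$ be the projection of $x'$ on $x$, so $|\rho|\le1$. The area is

$$|x|_2|x'-\rho x|_2\ge\tfrac12|x'+\rho x|_2|x'-\rho x|_2\ge\tfrac12\sum_j(x_j'^2-x_j^2)_+\ge\tfrac12\big(\tfrac l2-\tfrac l4\big)\beta_{(l)}^2.$$

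This proves (★). In particular, the ellipse $\{(u,u'):|ux-u'x'|_2\le L\}$ has area $\lesssim\lambda_l^2/l$.

Put $d=u\beta-u'S^h\beta$ and $B_l=I_l\cup(I_l+h)$. By Lemma A.3(b), for $|u|,|u'|\le\lambda_l$ the function $Ee^{\mathrm i\langle d,w\rangle}$ is negligible unless the norm of $d$ off $B_l^+$ is less than $L/2$.

If $\beta_{(k_1)}\le2\beta_{(k)}$, use Esseen's inequality with $\lambda_{k_1}\ge\lambda_k/2$. Since $|B_{k_1}^+|\le k/4$, (★) with $l=k$ gives the result.

If $\beta_{(k_1)}>2\beta_{(k)}$, use Esseen's inequality with $\lambda_{k_2}$. Counting pairs shows that $|I_{k_1}\cap(I_k\pm h)|\le k_1/4$ for all but $8k$ shifts. For such $h$, at least $k_1/2$ sites off $B_{k_2}^+$ have $|d_j|\ge L^{-7}\max(|u|,|u'|)$. So only $\max(|u|,|u'|)\le L^8/\sqrt{k_1}$ contributes. There $|d|_\infty\le L^{-6}$, and Lemma A.3(b) with $B=\emptyset$ restricts us further to $|d|_2\le L$. Now apply (★) with $l=k_2$.

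(b) Use Esseen's inequality conditionally, with $\lambda_{k_1}$. The $L_1$ norm of the conditional characteristic function is the supremum of $|E[Ye^{\mathrm iu(V+X)}]|$ over $\mathcal F_{-m}$-measurable $Y$ with $|Y|\le1$. Let $B=(-\infty,-m]\cup\{0\}$. Lemma A.3(b) with $B\cup I_{k_1}$ shows that this norm is negligible unless $|u|\le L^8/\sqrt k$. In that range $|u\beta|_\infty\le L^{-6}$, and the same lemma with $B$ leaves only $|u|\le L^8\lambda_{k_1}/\sqrt{k_1}$. ■

**The class $\mathcal G$.** For functions, write $g(x)=\int\hat g(u)e^{\mathrm iux}du$. Fix $\phi$ such that $\hat\phi$ is smooth, nonnegative, supported in $[1,2]$, and has integral $2/\pi$. Let $\mathcal G$ consist of the variables $g(\langle\beta,w\rangle)$ with the following properties.

- The vector $\beta$ is supported in $[-J',-1]$ and $|\beta|_0\le(l_0+1)v$. We write $q$ for its number of large sites, with $q=1$ if there are none.
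- The function is $g=M^{-1}\sum_\theta\phi(\cdot+\theta)$, summed over at most $M$ points that are at least $1/2$ apart. Here $M$ is an integer, $1\le M\le q$, and either $M=q$ or $|\beta|_\infty\le2LM$.
- The entries $\beta_j$ and the points $\theta$ lie in $N^{-2}\mathbb Z\cap[-N^5,N^5]$.

The last condition is used only for counting, and it gives $\ln|\mathcal G|\lesssim v$. Note that $|g|\le c/M$.

Put $\pi_h=\sup_{\theta,\theta'}E|g(X_0+\theta)g(X_h+\theta')|$. For each $k\le q$, all but $10k$ shifts have $\pi_h\lesssim1/k$. Indeed, either Lemma A.4(a) applies, or $M^2\gtrsim k$. Summing over dyadic $k$ gives, for nonnegative weights $\omega_h$,

$$\sum_h\omega_h\pi_h\lesssim\max_h\omega_h+q^{-1}\sum_h\omega_h.\tag{A.6}$$

A *mixture* of $g$ is an integral of translates of $g$ against a complex measure of total variation at most $c$. Multiplying $\hat g$ by a Gaussian characteristic function gives a mixture. So does multiplying it by a function that is analytic and bounded on the disc $|u|\le4$: insert a smooth cutoff and integrate by parts twice.

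**LEMMA A.5** (Martingale bounds). *Let $F=\epsilon g(V+X)$, where $\epsilon$ and $V$ depend only on time $0$, $|\epsilon|\le1$, $\beta$ is supported in $[-J',-1]$, and $|\beta|_0\le cv$.*

*(a) $\|F\|_*\lesssim\sqrt v\int|\hat g|$.*

*(b) Assume either that $g(X)\in\mathcal G$, or that $g=\phi$ and, for some $\lambda>0$, $|\beta|_\infty\le L\lambda$ and the density of $V$ given $\mathcal F_{-1}$ is at most $c/\lambda$. Suppose every site of the support of $\beta$ in $(-m,0)$ is within $2L^7$ of $0$ or of a large site. Then $\|F-E[F|\mathcal F_{-m}]\|_*\lesssim1$. If this condition holds on the whole support, then $\|F\|_*\lesssim1$.*

**Proof.** Normalize so that $\int|\hat g|\le1$. Let $D^l=E[F|\mathcal F_{-l}]-E[F|\mathcal F_{-l-1}]$. The shifts of $D^l$ are orthogonal, so $\|D^l\|_*=\|D^l\|_2$. Call $l$ relevant if $-l$ is within $L+1$ of $0$ or of the support of $\beta$. If $l$ is not relevant, $\epsilon e^{\mathrm iu(V+X)}$ is the product of an $\mathcal F_{-l-1}$-measurable factor and a factor depending on times after $-l+L$. Hence $D^l$ is negligible in $L_2$. So is $E[F|\mathcal F_{-l}]-EF$ for $l>J'+L$. There are $\lesssim v$ relevant indices, so orthogonality and Cauchy–Schwarz give (a).

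For (b), list the relevant $l<m$ as $l_1<l_2<\cdots$. If $(-l_p,0)$ contains $k$ large sites, the hypothesis gives $p\lesssim1+k$. Moreover,

$$\|E[F|\mathcal F_{-l_p}]\|_2\lesssim(1+k)^{-1/2}.$$

For $k\ge L^{40}(1+|\beta|_\infty^2)$, this is Lemma A.4(b). For smaller $k\ge1$, it follows from $|g|\le c/M$ in the first case, and from $E[|F|\,|\mathcal F_{-1}]\le c\min(1,1/\lambda)$ in the second. Therefore $\sum_{p\le i<2p}\|D^{l_i}\|_2\le\sqrt p\,\|E[F|\mathcal F_{-l_p}]\|_2\lesssim1$. Sum over dyadic $p$. ■

For $F=g(X)\in\mathcal G$, let $A$ be the set of sites within $L^7$ of a large site, so $|A|\lesssim q$. Let $|d|_{(h)}$ be the $\ell_2$ norm of $d$ off $A\cup(A+h)$. Define the set of approximate periods

$$\mathcal H_0=\{h:|h|\le N,\ |\beta-\rho_hS^h\beta|_{(h)}\le L\text{ for some }\rho_h\in[1/2,2]\}.$$

By Lemma A.3(b), $E[F_0\bar F_h]$ is negligible for all other $|h|\le N$. So (A.6) gives

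$$\|F\|_*^2\lesssim1+|\mathcal H_0|/q.\tag{A.7}$$

When there are many approximate periods, we can change $\beta$ on $A$ so that periodicity holds at all sites. Call a vector $a$ *admissible* for $A$ if $|a|_\infty\le3L^{-7}$ and

$$|a-\rho S^ha|_2\le2|a-\rho S^ha|_{(h)}+12L\quad\text{for all }h\text{ and all }\rho\in[1/2,2].$$

**LEMMA A.6** (Filling in the large sites). *If $|\mathcal H_0|\ge400|A|$, there are an admissible vector $a$ equal to $\beta$ off $A$, and a vector $p$ with $|p|_2^2\le4/|\mathcal H_0|$, such that $|a-p*a|_2\le2L$.*

**Proof.** Put $p_h=\rho_h/|\mathcal H_0|$ on $\mathcal H_0$ and $p_h=0$ elsewhere. For any set $B$, Cauchy–Schwarz gives

$$|1_B(p*x)|_2\le2(|B|/|\mathcal H_0|)^{1/2}|x|_2.\tag{A.8}$$

By contraction, $a=\beta1_{A^c}+1_A(p*a)$ has a solution. It satisfies $|a1_A|_\infty\le2L^{-7}+|a1_A|_\infty/200$, so $|a|_\infty\le3L^{-7}$.

Let $\Delta=a-p*a$, which vanishes on $A$. For $d=a-\rho S^ha$ we have $|d-p*d|_2\le3|\Delta|_2$. Using (A.8) with $B=A\cup(A+h)$ gives $|d|_2\le|d|_{(h)}+3|\Delta|_2+|d|_2/2$, that is,

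$$|d|_2\le2|d|_{(h)}+6|\Delta|_2.\tag{A.9}$$

Now $\Delta$ is the average of $d^h=a-\rho_hS^ha$ over $h\in\mathcal H_0$. At a site $j\notin A$, split this average according to whether $j\in A+h$. The terms with $j\notin A+h$ give a vector of norm at most $L$. The other terms involve at most a fraction $1/400$ of the shifts. By Cauchy–Schwarz and (A.9), they give a vector of norm at most $(2L+6|\Delta|_2)/20$. Hence $|\Delta|_2\le2L$, and (A.9) shows that $a$ is admissible. ■

The next lemma is the core of the proof. It says that a part $r$ of the coefficient vector with small $|r|_F$ acts like independent Gaussian noise, up to an error of small long-run variance.

**LEMMA A.7** (Increments). *To each admissible $a$ one can attach a vector $\tilde a$ with $|\tilde a|_2\le L^2$, and $\tilde a=0$ if $a=0$, so that the following holds.*

*Let $g(\langle\beta,w\rangle)\in\mathcal G$, and let $a$ be admissible for its set $A$. Write $\beta=\beta'+r$, where $\beta'$ has the same large sites as $\beta$. Assume that $r$ is supported in $[-J',-1]$, vanishes within distance $W$ of $A$, and has $|r|_0\le cv$. Put $\xi=(\beta'-a)1_{A^c}$, and suppose $|r|_2,|\xi|_2\le cL$ and*

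$$\varepsilon:=|\Gamma(r,\tilde a+\xi)|+W^2|r|_\infty(|\tilde a+\xi|_2^2+|r|_2^2)\le c.$$

*Then there is a mixture $g^*$ of $g$ with $\hat g^*(u)=\hat g(u)e^{-u^2\Gamma(r,r)/2}(1+O(\varepsilon))$ and*

$$\|g(\langle\beta,w\rangle)-g^*(\langle\beta',w\rangle)\|_*^2\lesssim1+\min(|r|_F^2,v/q).$$

**Proof.** Let $\mathcal H=\{|h|\le N:|a-S^ha|_2\le L^2\}$, a symmetric set containing $0$. Let $\bar a$ be the average of $S^ha$ over $\mathcal H$. Put $\tilde a=a-\bar a$ and $\eta=\min(1,L^2/|a|_2)$.

*Step 1: Interpolation.* For $\tau\in[0,1]$, put $\beta^\tau=\beta'+\tau r$ and $s^\tau=\tilde a+\xi+\tau r$. Then $|s^\tau|_2\lesssim1$ and $|s^\tau|_\infty\le cL^{-7}$. By (A.5), for complex $|u|\le4$,

$$\gamma_\tau(u):=\mathrm iu\sum_jr_jm_j(us^\tau)=-u^2\tau\Gamma(r,r)+O(\varepsilon).$$

So $\hat g^*=\hat g\exp\int_0^1\gamma_t\,dt$ and $\hat g_\tau=\mathrm iu\,\hat g\exp\int_\tau^1\gamma_t\,dt$ define mixtures of $g$. Differentiating $\exp(\mathrm iu\langle\beta^\tau,w\rangle+\int_\tau^1\gamma_t\,dt)$ in $\tau$ shows that the difference to be bounded is the integral over $\tau$ of

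$$\Phi=\sum_jr_j\Phi^j,\qquad\Phi^j=\int\hat g_\tau(u)\big(w_j-m_j(us^\tau)\big)e^{\mathrm iu\langle\beta^\tau,w\rangle}du.$$

Fix $\tau$, and write $s=s^\tau$ and $X=\langle\beta^\tau,w\rangle$. Inequality (A.6) applies to this $X$. For $m\le N$, expand $E|\sum_{t=1}^m\Phi_t|^2$ into terms $r_jr_{j'}E[\Phi_t^j\overline{\Phi_{t'}^{j'}}]$. Call a term *near* if $|t+j-t'-j'|\le W$, and *far* otherwise.

*Step 2: Near terms.* Their sum has modulus at most

$$(2W+1)\sum_lE\Big|\sum_{t=1}^mr_{l-t}\Phi_t^{l-t}\Big|^2,\qquad\text{where }\Phi_t^{l-t}=w_lg_\tau(X_t)+O([s]_{l-t}).$$

By Young's inequality, the $O$-terms contribute $\lesssim m(\sum_j|r_j|[s]_j)^2\lesssim m$. By Parseval's identity, the main terms contribute $\lesssim m|r|_F^2$. They also contribute $\lesssim m\sum_{j,j'}|r_jr_{j'}|\pi_{j-j'}$, which is $\lesssim m(1+v/q)$ by (A.6), since $|r|_1^2\lesssim v$.

*Step 3: The shifts that matter.* Let $h=t'-t$, $u,u'\in[1,2]$, and $d=u\beta^\tau-u'S^h\beta^\tau$. Suppose $|d|_{(h)}\le L$, and put $\rho=u'/u$. Admissibility gives $|a-\rho S^ha|_2\le cL$, and hence $|1-\rho||a|_2\le cL$. Therefore

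$$|d|_{(h)}\le L\quad\text{implies}\quad h\in\mathcal H\text{ and }|u-u'|\le\eta.\tag{A.10}$$

Off $A\cup(A+h)$ we have $d=us+e$, where

$$e=ue_h^1+\frac{u-u'}\eta e_h^2-u'e_h^3,\qquad e_h^1=\bar a-S^ha,\quad e_h^2=\eta S^ha,\quad e_h^3=S^h(\xi+\tau r).$$

For $i=1,2,3$ and $h\in\mathcal H$, we have $|e_h^i|_\infty\le cL^{-7}$ and

$$|e_h^i|_2\lesssim1,\qquad\sum_{h\in\mathcal H}\langle x,e_h^i\rangle^2\lesssim|x|_F^2\quad\text{for every real }x.\tag{A.11}$$

For shifts of a fixed vector of norm $\lesssim1$, the second inequality follows from Parseval's identity. This covers $i=2,3$. For $i=1$, let $p=1_{\mathcal H}/|\mathcal H|$ and write $e_h^1=p*(a-S^ha)-S^h\tilde a$. Then use

$$|\langle x,p*(a-S^ha)\rangle|\le L^2|p*x|_2\le L^2|x|_F|\mathcal H|^{-1/2}.$$

Put $E_{hj}=\sum_i[e_h^i]_j$. By (A.11) with $x$ a unit vector, every row and every column of $(E_{hj})_{h\in\mathcal H,j\in\mathbb Z}$ has $\ell_2$ norm $\lesssim1$.

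*Step 4: Far terms.* By stationarity, the expectation in a far term equals

$$\iint\hat g_\tau(u)\overline{\hat g_\tau(u')}\,E\Big[\big(w_j-m_j(us)\big)\big(w_{j'+h}-\overline{m_{j'}(u's)}\big)e^{\mathrm i\langle d,w\rangle}\Big]du\,du'.$$

Apply Lemma A.3(b), with $B$ consisting of $j$, $j'+h$, and the large sites of $\beta$ and $S^h\beta$. The two extra sites reduce the relevant squared norm by at most $cL^7L^{-14}$. So the inner expectation is negligible unless $|d|_{(h)}\le L$. By (A.10), we may restrict to $h\in\mathcal H$ and insert a cutoff $\chi$. We take $\chi$ to be a fixed smooth function of $(u,(u-u')/\eta)$, equal to one on $[1,2]\times[-1,1]$ and supported in $[0,3]\times[-2,2]$.

Call a site $j$ in the support of $r$ *free* if it is farther than $W$ from $A+h$. By Lemma A.3(a), at a free site we may replace $w_j$ by $m_j(d)=m_j(us+e)$. The first factor becomes

$$Z_j=\begin{cases}m_j(us+e)-m_j(us),&j\text{ free},\\ w_j-m_j(us),&\text{otherwise.}\end{cases}$$

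Treat the second factor in the same way. It becomes $Z'_{j'}$, the complex conjugate of the corresponding quantity for $(-h,\bar u',\bar u)$, shifted in time by $h$. Both factors are analytic on

$$\mathcal D=\{(u,u')\in\mathbb C^2:|u|,|u'|\le7,\ |u-u'|\le3\eta\}.$$

Up to a negligible error, the far terms for one pair $(t,t')$ sum to

$$E\iint\hat g_\tau(u)\overline{\hat g_\tau(u')}\,\chi\,\Xi_h\,e^{\mathrm i(uX_0-u'X_h)}du\,du',\qquad\Xi_h=\sum_{|j-j'-h|>W}r_jr_{j'}Z_jZ'_{j'}.\tag{A.12}$$

Adding and subtracting the omitted pairs gives

$$|\Xi_h|\lesssim\Big|\sum_jr_jZ_j\Big|^2+\sum_jr_j^2|Z_j|^2+\text{the same two terms for }Z'.$$

Let $\nu_h$ be the $\ell_2$ norm of $r$ on the sites that are not free. Then $\sum_h\nu_h^2\le(2W+1)|A||r|_2^2\lesssim q$. By (A.3), (A.5), and Cauchy–Schwarz, outside an event of negligible probability we have, throughout $\mathcal D$,

$$\Big|\sum_jr_jZ_j\Big|\lesssim\nu_h+\sum_i|\Gamma(r,e_h^i)|+\sum_j|r_j|[s]_jE_{hj}+\sum_j|r_j|E_{hj}^2,$$

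$$\sum_jr_j^2|Z_j|^2\lesssim\nu_h^2+\sum_jr_j^2E_{hj}^2.$$

Every term on the right is $\lesssim1$. We now sum over $h\in\mathcal H$.

- The squares of $\Gamma(r,e_h^i)$ sum to $\lesssim|r|_F^2$, by (A.11) and summability of the autocovariances of $w$.
- The squares of $\sum_j|r_j|[s]_jE_{hj}$ sum to $\lesssim1$, by Minkowski's inequality and the column bound.
- The squares of $\sum_j|r_j|E_{hj}^2$ sum to $\lesssim1$, by Schur's test, since $(E_{hj}^2)$ has row and column sums $\lesssim1$.
- The terms $\sum_jr_j^2E_{hj}^2$ sum to $\lesssim1$, by the column bound.

The same estimates hold for $Z'$. So, outside the exceptional event, $\sup_{\mathcal D}|\Xi_h|\le\omega_h$ for nonrandom numbers with $\max_h\omega_h\lesssim1$ and $\sum_h\omega_h\lesssim q+|r|_F^2$. On the exceptional event, $|\Xi_h|\le N^c$.

Cauchy's estimates and integration by parts in the variables $(u,(u-u')/\eta)$ give

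$$\chi\,\Xi_h=\iint e^{\mathrm i(u\theta-u'\theta')}\kappa(\theta,\theta')\,d\theta\,d\theta',\qquad|\kappa|\le c\kappa_0\sup_{\mathcal D}|\Xi_h|,$$

where $\kappa_0$ is a nonrandom probability density. Thus (A.12) equals $E\iint\kappa\,g_\tau(X_0+\theta)\overline{g_\tau(X_h+\theta')}\,d\theta\,d\theta'$. Its modulus is at most $c\omega_h\pi_h$, up to a negligible error. By (A.6), all far terms together contribute $\lesssim m(1+|r|_F^2/q)$. Since $|r|_F^2\le|r|_1^2\lesssim v$, the lemma follows. ■

**LEMMA A.8** (Entropy in the long-run seminorm). *For $1\le k\le v$, the class $\mathcal G$ can be partitioned into at most $\exp(L^ck)$ cells, each of $\|\cdot\|_*$-diameter $\lesssim\sqrt{v/k}$.*

**Proof.** *Step 1: Every $F\in\mathcal G$ has $\|F\|_*^2\lesssim v/q$.* Let $B$ be the union of $A$ and the support of $\beta$, so $|B|\lesssim v$. If $|\mathcal H_0|<400|B|$, use (A.7). Otherwise take $a$ from Lemma A.6. It is supported in $B$, so (A.8) gives $|a|_2\le2L+|a|_2/10$. Hence $|\beta1_{A^c}|_2\le3L$.

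Among the shells $\{j:(p-1)W<\mathrm{dist}(j,A)\le pW\}$, $1\le p\le L^4$, there is one on which $\beta$ has norm at most $3/L$. Let $r$ be the part of $\beta$ beyond that shell, with $r=\beta$ if $A$ is empty. Apply Lemma A.7 with the admissible vector $0$. Its hypothesis holds because $|\Gamma(r,\xi)|\le c(3L)(3/L)$ and $W^2|r|_\infty L^2\le1/L$. The support of $\beta'=\beta-r$ lies within $2L^7$ of the large sites. Lemma A.5(b), with $V$ constant, gives $\|g^*(\langle\beta',w\rangle)\|_*\lesssim1$. This proves the claim.

*Step 2: Maurey's argument.* A set of vectors with $|x|_1\le\Lambda$ can be split into $\exp\{L^c(1+\Lambda^2/t^2)\}$ classes of $|\cdot|_F$-diameter at most $t$. Indeed, $x$ is the mean of a random vector taking values $0$ and $\pm\Lambda1_j$. By Hoeffding's inequality on a grid of $N^c$ frequencies, some average of $O((1+\Lambda^2/t^2)\ln N)$ such values is within $t/2$ of $x$. Count these averages.

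*Step 3: Cells of bounded $\ell_2$ diameter.* Put $\mu=v/k$. Place in one cell all $F$ with $q>k$ or $|\mathcal H_0|<400\mu\max(1,|A|)$. By Step 1 and (A.7), these have $\|F\|_*^2\lesssim\mu$.

Classify the remaining $F$ by $g$, by the set of large sites, and by the values of $\beta$ within distance $W$ of $A$. Since $M\le q\le k$, there are $\exp(L^ck)$ classes. Each $F$ has vectors $a$ and $p$ from Lemma A.6. Where $|\hat p|\le1/2$ we have $|\hat a|\le2|\hat a-\hat p\hat a|$. The other frequencies have normalized measure at most $4|p|_2^2\le1/\mu$. Therefore

$$\frac1{2\pi}\int_0^{2\pi}\min(|\hat a|^2,\mu)\,d\omega\le17L^2.$$

If a difference $d$ of two such vectors has $|d|_F\le t$, where $t\ge\sqrt\mu$, it follows that

$$|d|_2^2\le68L^2t^2/\mu,\qquad|d|_1^2\le|d|_0|d|_2^2\lesssim kt^2.$$

By Step 2, a class whose vectors $a$ have $|\cdot|_F$-diameter at most $t$ splits into $\exp(L^ck)$ classes of diameter at most $t/2$. After $O(\ln N)$ halvings we reach $t=\sqrt\mu$. The $\ell_2$ diameter is then at most $9L$.

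*Step 4: The final cells.* In each class fix the vector $a$ of one member. For every member put $\xi_\beta=(\beta-a)1_{A^c}$, so that $|\xi_\beta|_2\le9L$ and $|\xi_\beta|_1^2\lesssim v$. Subdivide until, within each cell:

1. The vectors $\xi_\beta$ have $|\cdot|_F$-diameter at most $\sqrt\mu$. This uses Step 2.
2. They have $\ell_\infty$ diameter at most $2L^{-8}k^{-1/2}$. For this, round toward zero on a grid of mesh $L^{-8}k^{-1/2}$, which leaves $\lesssim k$ nonzero entries.
3. The number $\Gamma(\tilde a+\xi_\beta,\tilde a+\xi_\beta)$ varies by at most $k^{-1/2}$.

Each subdivision multiplies the number of cells by at most $\exp(L^ck)$.

Write the coefficient vectors of two members of a cell as $\beta'\pm r$. The difference of their quadratic forms in item 3 is $4\Gamma(r,\tilde a+\xi)$, where $\xi=(\beta'-a)1_{A^c}$. Hence Lemma A.7 applies to both, with $\varepsilon\le ck^{-1/2}$ and $|r|_F^2\le\mu$. The two members are within distance $\lesssim\sqrt\mu$ of $g_+^*(\langle\beta',w\rangle)$ and $g_-^*(\langle\beta',w\rangle)$, respectively. The two Gaussian factors coincide, so $\int|\hat g_+^*-\hat g_-^*|\le ck^{-1/2}$. By Lemma A.5(a), these last two variables are within distance $\lesssim\sqrt{v/k}$ of each other. ■

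**Proof of Lemma A.1.** Put $\delta=\sqrt{v/N}+Jv/N$. All deviation bounds below hold outside an event of negligible probability.

*Step 1: Chaining over $\mathcal G$.* For $k=1,2,4,\dots$ up to $v$, choose one representative from each cell in Lemma A.8. Write each $F\in\mathcal G$ as a telescoping sum that starts at $0$, passes through its representatives, and ends at $F$. At level $k$ there are at most $\exp(L^ck)$ possible links, each of seminorm $\lesssim\sqrt{v/k}$. For the first link this uses Lemma A.5(a), and for the last it uses $\ln|\mathcal G|\lesssim v$. Apply (A.4) with $x=L^{c+1}k$, take union bounds, and sum over the levels. This gives

$$\max_{F\in\mathcal G}|\mathbb GF|\lesssim\delta.\tag{A.13}$$

*Step 2: Decomposing the loss by scale.* If $|x_{1t}|>C_0N+1$, replace $x_{1t}$ by $\mathrm{sign}(x_{1t})(C_0N+1+U_t)$, where the $U_t$ are independent uniform variables on $[0,1]$. This changes no prediction, preserves mixing, and keeps the conditional density bounded. Next express the lags through $w$. This changes the sample only on an event of negligible probability, and changes $R$ negligibly. The resulting index $\sigma$ at time $0$ satisfies $|\sigma|\le cNL$.

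With $\epsilon=1-2y_0$ and $\mathrm{sign}(0)=-1$, the loss is $(1+\epsilon\,\mathrm{sign}\,\sigma)/2$. The function $\mathrm{Im}\,\phi$ is odd and rapidly decreasing, and $\int_0^\infty\mathrm{Im}\,\phi(\lambda)\,d\lambda/\lambda=1$. Hence

$$\mathrm{sign}\,\sigma=\int_{N^{-2}}^{N^2}\mathrm{Im}\,\phi(\lambda\sigma)\frac{d\lambda}\lambda+O(L/N)+O\big(\min\{1,N^{-2}|\sigma|^{-1}\}\big).\tag{A.14}$$

As $(b,\lambda)$ varies, $N^{cv}$ parameter values approximate both $\phi(\lambda\sigma)$ and the minimum in (A.14) uniformly within $1/N$. By the density bound, the minimum has mean at most $cN^{-2}\ln N$ and second moment at most $cN^{-2}$, so its seminorm is at most one. By (A.4), its sample average is $\lesssim\delta$ uniformly in $b$.

It remains to prove $|\mathbb GF|\lesssim\delta$ for the $N^{cv}$ variables

$$F=\epsilon\,\phi(\lambda\sigma)=\epsilon\,\phi(V+\langle\beta,w\rangle).$$

Here $V$ depends only on time $0$, its density given $\mathcal F_{-1}$ is at most $c/\lambda$, and $|\beta|_\infty\le L\lambda$. At a cost of $O(1/N)$, round $\beta$ toward zero onto $N^{-2}\mathbb Z$.

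*Step 3: Reduction to $\mathcal G$.* Let $m\ge0$ be the least integer such that $[-m-W,-m)$ contains no large site. Let $\beta'$ be the part of $\beta$ at sites before $-m$. Put

$$U_u=\epsilon\exp\Big\{\mathrm iu\Big(V+\sum_{j\ge-m}\beta_jw_j\Big)\Big\},\qquad T_u=T_{-m}(u\beta'),$$

$$F'=\int\hat\phi(u)\frac{E[U_uT_u]}{E[T_u]}e^{\mathrm iu\langle\beta',w\rangle}du,\qquad\mathcal F=\mathcal F_{-m-W-1}.$$

By the one-sided form of Lemma A.3(a), $E[F-F'|\mathcal F]$ is negligible in $L_1$, and hence in $L_2$. By the choice of $m$, every site in $[-m-W,0)$ is within $2W+1$ of $0$ or of a large site. Lemma A.5(b) therefore gives $\|F-E[F|\mathcal F]\|_*\lesssim1$. Also, $F'-E[F'|\mathcal F]$ is a sum of $W$ bounded martingale differences. Thus $\|F-F'\|_*\lesssim1$, and (A.4) gives $|\mathbb G(F-F')|\lesssim\delta$ for all $N^{cv}$ choices at once.

Finally, $E[U_uT_u]$ is the Fourier transform of a signed density with $L_1$ norm at most one and modulus at most $c/\lambda$. The function $1/E[T_u]$ is analytic and bounded on $|u|\le4$. Consequently

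$$F'=\int\phi(\langle\beta',w\rangle+\theta)f(\theta)\,d\theta,\qquad\int|f|\le c,\quad|f|\le c/\lambda.$$

Splitting $f$ into four parts and rescaling, we may assume $0\le f\le1/\lambda$ and $\int f\le1$. Let $q$ be the count associated with $\beta'$, and put $M=\max\{1,\lfloor\min(\lambda,q)\rfloor\}$. For $\tau\in(0,1)$, take the points at which the cumulative integral of $f$ first reaches $(l+\tau)/M$, $0\le l<M$, omitting levels that it never reaches. These points are at least one apart. Giving each of them mass $1/M$ and averaging over $\tau$ recovers $f$.

Round the points to $N^{-2}\mathbb Z$ and discard those outside $[-N^5,N^5]$, at a uniform cost of $O(1/N)$. This writes $F'$ as an average of members of $\mathcal G$, so (A.13) gives $|\mathbb GF'|\lesssim\delta$. Integrating over $\lambda$ in (A.14) adds a factor $4\ln N$. Hence $\sup_{H(v)}|R_N-R|\lesssim\delta$, which proves the lemma because $L$ is a fixed power of $\ln N$. ■
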